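\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\unif}{\mathbf{u}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\hsq}{\mathrm{d}_{\mathrm{H}}^2}

\title{\bfseries Uniformity testing with the source code: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Kothari, and O'Donnell proved that, for $\eps \ge 1/\sqrt d$, a quantum
algorithm can tell whether a distribution on $[d]$ is uniform or $\eps$-far from
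uniform with $O(d^{1/3}/\eps^{4/3})$ uses of the circuit that generates it. We give a
short proof of their theorem in its strongest, $\chi^2$-versus-Hellinger, form. The
analysis consists of one inequality in one variable and two variance bounds, and it
treats all elements of the domain and all parameter values alike. The only quantum
subroutine is standard amplitude estimation. A few more lines remove the
$\ell_\infty$ hypothesis of the original theorem.
\end{abstract}

\section{Introduction}

Suppose a program is claimed to output a uniformly random element of
$[d]=\{1,\dots,d\}$. To check the claim, we would like to accept if the output
distribution $\p$ is the uniform distribution $\unif_d$, and reject if the two are more
than $\eps$ apart in total variation distance. If all we can do is look at outputs,
this takes $\Theta(d^{1/2}/\eps^2)$ runs of the program~\cite{Pan08,ADK15}. A quantum
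computer that is handed the program itself can also run it coherently, both forwards
and backwards. Canonne, Kothari, and O'Donnell~\cite{CKO25} obtained the following
bound in this ``source code'' model.

\begin{theorem}[{\cite[Theorem 1.1]{CKO25}}]\label{thm:main}
Let $\eps\ge 1/\sqrt d$. With $O(d^{1/3}/\eps^{4/3})$ uses of the code for $\p$, a
computationally efficient quantum algorithm can distinguish $\p=\unif_d$ from
$\dtv(\p,\unif_d)>\eps$, with success probability at least $.99$.
\end{theorem}

They derive it from a finer statement, which tolerates small deviations from uniformity
and rejects according to Hellinger distance. Since $\dtv^2\le\hsq$,
Theorem~\ref{thm:main} follows by taking $\theta=\eps^2$.

\begin{theorem}[{\cite[Theorem 1.4]{CKO25}}]\label{thm:fine}
Let $1/d\le\theta\le1$. With $O(d^{1/3}/\theta^{2/3})$ uses of the code for $\p$, a
computationally efficient quantum algorithm can distinguish, with success probability at
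least $.99$, between
\[
(1)\ \ \chi^2(\p\,\|\,\unif_d)\le .99\theta \ \text{ and }\ \|\p\|_\infty\le 100/d,
\qquad\text{and}\qquad
(2)\ \ \hsq(\p,\unif_d)>\theta .
\]
\end{theorem}

The purpose of this paper is to give a simpler proof of Theorem~\ref{thm:fine}. Our
tester draws some samples, forms the \emph{set} $S$ of values it has seen, and checks
whether $S$ has noticeably more probability than it would under the uniform
distribution.

\paragraph{Earlier work.}
Estimating the probability of a sampled set is the method of Bravyi, Harrow, and
Hassidim~\cite{BHH11} and of Chakraborty, Fischer, Matsliah, and de~Wolf~\cite{CFMW10};
see Table~\ref{tab:prior}. Both of their uniformity testers reject as soon as a value is
drawn twice. With $d^{1/3}/\eps^{4/3}$ draws, this rule would reject the uniform
distribution once $\eps\ll d^{-1/8}$.

The only earlier proof of Theorem~\ref{thm:fine} that we know of is the original one.
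It weights each value by the number of times it was drawn, and applies the Quantum Mean
Estimation algorithm of Kothari and O'Donnell~\cite{KO23} to these weights. It must then
control three random quantities. The largest weight is tested against a threshold that
depends on the parameter regime. The mean is analyzed by separating light elements from
heavy ones, with two subcases. The variance requires a third-moment calculation and two
further subcases. In our proof the first and third quantities do not arise, and the
analogue of the second is handled without separating the elements.

The quantum ingredient is also more elementary: we need only amplitude
estimation~\cite{BHMT02}. A footnote in~\cite{CKO25} observes that this tool suffices
up to a $\mathrm{polylog}(d)$ factor. Our proof shows that there is no such loss.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Uses of the code & Quantum subroutine & Repeated draws\\
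\midrule
\cite{BHH11} & $d^{1/3}\exp(O(\eps^{-4}))$ & Amplitude estimation & Cause rejection\\
\cite{CFMW10} & $O(d^{1/3}/\eps^2)$ & Amplitude estimation & Cause rejection\\
\cite{CKO25} & $O(d^{1/3}/\eps^{4/3})$ & Mean estimation~\cite{KO23} & Counted and tested\\
This work & $O(d^{1/3}/\eps^{4/3})$ & Amplitude estimation & Ignored\\
\bottomrule
\end{tabular}
\caption{Two-phase quantum uniformity testers. The first two were stated for the more
restrictive quantum string oracle. The last two assume $\eps\ge1/\sqrt d$.}
\label{tab:prior}
\end{table}

\paragraph{An additional result.}
In Section~\ref{sec:extra} we show that the condition $\|\p\|_\infty\le100/d$ can be
deleted from Theorem~\ref{thm:fine}, with the same asymptotic complexity and the same
constant $.99$. This gives a pure $\chi^2$-versus-Hellinger guarantee, of the kind known
for classical testers~\cite{ADK15,DKW18}.

\section{Technical overview of our proof}\label{sec:overview}

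This section is motivation only; the proof does not depend on it.

In Phase~1 we take about $n$ samples, where $n\le d/2$, and record the set $S$ of values
seen. Let $w\approx n/d$ be the chance that an element of probability $1/d$ lands in
$S$. Our statistic is
\[
\mu=\frac{\p(S)-\unif_d(S)}{w},
\]
which vanishes for uniform $\p$, however many repeats occur. In Phase~2 we use amplitude
estimation to compare $\mu$ with a threshold near $\theta$. This means resolving a
probability of order $w$ to precision of order $w\theta$, which costs
$O(\sqrt{d/n}/\theta)$ uses of the code. The two phases balance at
$n\approx d^{1/3}/\theta^{2/3}$. A central insight of~\cite{CKO25} is that a large
estimation error is harmless if it only occurs when the quantity being estimated is also
large. For the probability of a set, this property is built into amplitude estimation.

What remains is classical: we must show that $\mu$ is likely to be large when $\p$ is
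far from uniform. Chebyshev's inequality does not apply directly, because a rarely seen
element with $\p_j\gg1/d$ can dominate the variance of $\mu$. As in~\cite{CFMW10}, where
probabilities are truncated at $3/d$, we therefore pass to a better-behaved random
variable $\nu\le\mu$.

The new step is the choice of $\nu$. We take a \emph{Horvitz--Thompson
estimator}~\cite{HT52}, that is, a sum over $S$ in which each term is divided by the
probability that it appears. This division cancels the nonlinear effect of ignoring
repeats, so we can prescribe the mean of $\nu$ exactly. We arrange that
\[
\nu\le\mu,\qquad \E[\nu]=\Delta,\qquad \Var[\nu]\le 4\Delta/n
\]
for \emph{every} $\p$, where $\Delta\ge\hsq(\p,\unif_d)$ is the triangular
discrimination. Chebyshev's inequality then applies as soon as $n\gg1/\theta$. The
algorithm never computes $\nu$.

We also use two standard devices. A Poisson number of samples makes the events
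$\{j\in S\}$ independent (see, e.g.,~\cite{Can22}). Splitting each element into equal
parts, as in~\cite{DK16}, ensures that the domain has size at least $2n$.

\section{Preliminaries}

\subsection{Probability distances}
For a distribution $\p$ on $[d]$ we write $\p(S)=\sum_{j\in S}\p_j$. All our distances
are to $\unif_d$, and we express them through the ratios $x_j=d\p_j$, which satisfy
$\avg_j x_j=1$. The total variation distance is
$\dtv(\p,\unif_d)=\frac12\avg_j|x_j-1|$. The squared Hellinger distance (normalized as
in~\cite{CKO25}), the triangular discrimination (see~\cite{Top00}), and the
$\chi^2$-divergence are
\begin{equation}\label{eq:dist}
\hsq=\avg_j\,(\sqrt{x_j}-1)^2,\qquad
\Delta=\avg_j\frac{(x_j-1)^2}{x_j+1},\qquad
\chi^2=\avg_j\,(x_j-1)^2 ,
\end{equation}
where we have dropped the arguments $\p,\unif_d$. They satisfy
\begin{equation}\label{eq:chain}
\dtv^2\le\hsq\le\Delta\le\chi^2 .
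\end{equation}
The first inequality is Cauchy--Schwarz together with $\avg_j(\sqrt{x_j}+1)^2\le4$. The
other two hold term by term, since $(\sqrt x+1)^2\ge x+1\ge1$.

\subsection{Distribution access model}
The \emph{code} for $\p$ is a unitary $U$ such that
$U|0\cdots0\rangle=\sum_j\sqrt{\p_j}\,|j\rangle|\psi_j\rangle$ for some unit vectors
$|\psi_j\rangle$. A \emph{use} of the code is one application of $U$, $U^\dagger$, or
controlled-$U$. One use followed by a measurement gives a draw from $\p$.

\subsection{Quantum amplitude estimation}
The only result about quantum algorithms that we need is due to Brassard, H{\o}yer,
Mosca, and Tapp.

\begin{theorem}[{\cite[Theorem 12]{BHMT02}}]\label{thm:ae}
Given the code for $\p$, a set $S$, and integers $M\ge1$ and $k\ge2$, an efficient
quantum algorithm makes $O(M)$ uses of the code and of a membership test for $S$, and
outputs an estimate $\hat a$ of $a=\p(S)$ such that, with probability at least
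$1-\frac1{2(k-1)}$,
\[
|\hat a-a|\le \frac{2\pi k\sqrt{a(1-a)}}{M}+\frac{\pi^2k^2}{M^2}.
\]
\end{theorem}

We use it in its usual decision form.

\begin{corollary}\label{cor:ae}
Fix a constant $\delta>0$. Given $S$ and $0\le\alpha<\beta$, one can distinguish
$\p(S)\le\alpha$ from $\p(S)\ge\beta$, with error probability at most $\delta$, by
making $O(1+\sqrt\beta/(\beta-\alpha))$ uses of the code.
\end{corollary}
\begin{proof}
Let $\eta=(\beta-\alpha)/(7\sqrt\beta)\le\sqrt\beta$. Taking $k=1+\lceil1/\delta\rceil$
and $M=\lceil\pi k/\eta\rceil$, we get $|\hat a-a|\le2\eta\sqrt a+\eta^2$ with
probability at least $1-\delta$. If $a\le\alpha$, this gives
$\hat a\le\alpha+3\eta\sqrt\beta$. If $a\ge\beta$, it gives
$\hat a\ge\beta-3\eta\sqrt\beta$, because $a-2\eta\sqrt a$ is increasing for
$a\ge\eta^2$. Since $3\eta\sqrt\beta<(\beta-\alpha)/2$, it suffices to compare $\hat a$
with $(\alpha+\beta)/2$.
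\end{proof}

\section{Algorithm in the Large Distance Regime}\label{sec:proof}

We now prove Theorem~\ref{thm:fine}, and hence Theorem~\ref{thm:main}. As
in~\cite[Theorem 4.1]{CKO25}, we allow any constant in place of $100$.

\begin{theorem}\label{thm:formal}
Fix $B>0$, and let $c=c(B)$ be a sufficiently large power of $2$. For
$1/d\le\theta\le1$, Algorithm~\ref{alg:main} is computationally efficient and makes
$O(d^{1/3}/\theta^{2/3})$ uses of the code for $\p$. Moreover:
\begin{enumerate}
\item[(1)] if $\chi^2(\p\,\|\,\unif_d)\le.99\theta$ and $\|\p\|_\infty\le B/d$, it
accepts with probability at least $.99$;
\item[(2)] if $\hsq(\p,\unif_d)\ge\theta$, it rejects with probability at least $.99$.
\end{enumerate}
\end{theorem}

\begin{algorithm}[ht]
\caption{Testing the probability of the sampled set}\label{alg:main}
\begin{algorithmic}[1]
\State Set $n=c\,d^{1/3}/\theta^{2/3}$, \ $D=2cd$, \ and $w=1-e^{-n/D}$.
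\State Append $\log_2(2c)$ uniformly random bits to the output of the code. This gives
code for a distribution $\q$ on $[D]$.
\State Draw $N\sim\mathrm{Poisson}(n)$. If $N>2n$, \textsf{reject}.\label{line:cut}
\State Make $N$ draws from $\q$, and let $S\subseteq[D]$ be the set of values seen.
\State Set $\alpha=|S|/D+.993\,w\theta$ and $\beta=|S|/D+.997\,w\theta$.
\State Run the test of Corollary~\ref{cor:ae} on $\q$ with $\delta=1/c$. If it reports
$\q(S)\le\alpha$, \textsf{accept}; otherwise \textsf{reject}.\label{line:ae}
\end{algorithmic}
\end{algorithm}

\begin{proof}
We have $n\theta=c(d\theta)^{1/3}$ and $n/D=\frac12(d\theta)^{-2/3}$. Since
$d\theta\ge1$, and $t/2\le1-e^{-t}\le t$ for $t\in[0,1]$,
\begin{equation}\label{eq:params}
n\theta\ge c
\qquad\text{and}\qquad
\frac{n}{2D}\le w\le\frac nD\le\frac12 .
\end{equation}
The analysis rests on the following inequality.

\begin{lemma}\label{lem:key}
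For $0<w\le\frac12$ and $x\ge0$,
\[
\frac{2x}{x+1}\,(x-1)\ \le\ \frac{1-(1-w)^x}{w}\,(x-1)\ \le\ x\,(x-1).
\]
\end{lemma}
\begin{proof}
For $x\ge1$, Bernoulli's inequality gives
$(1-w)^{-x}=(1+\frac{w}{1-w})^x\ge1+\frac{wx}{1-w}$ and $(1-w)^x\ge1-wx$. These
rearrange to the second and third inequalities in
\[
\frac{2x}{x+1}\ \le\ \frac{x}{1+w(x-1)}\ \le\ \frac{1-(1-w)^x}{w}\ \le\ x,
\]
and the first holds because $w\le\frac12$. For $0\le x\le1$, Bernoulli's inequality and
the sign of $x-1$ are both reversed, so all three inequalities are reversed. Now multiply
by $x-1$.
\end{proof}

\paragraph{Complexity.}
At most $2n$ draws are made, so $|S|\le 2n$. By~\eqref{eq:params}, $\beta\le3n/D$ and
$\beta-\alpha\ge.002\,\theta n/D$. Thus Line~\ref{line:ae} makes
$O(\sqrt{D/n}/\theta)=O(d^{1/3}/\theta^{2/3})$ uses of the code. Membership in $S$ can
be tested with $O(n\log D)$ gates, so the remaining work takes time
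$\mathrm{poly}(n,\log d)$.\footnote{Finite precision suffices. One may sample $N$ to
within total variation distance $1/c$, and round $\alpha$ and $\beta$ towards each other
by up to a quarter of the gap.}

\paragraph{The statistic.}
By Chebyshev's inequality, Line~\ref{line:cut} rejects with probability at most
$1/n\le1/c$. At this cost in error probability, we analyze the algorithm without that
cutoff. Put $x_j=D\q_j$ for $j\in[D]$. These are the numbers $d\p_i$, each repeated $2c$
times, so $\avg_jx_j=1$ and the formulas~\eqref{eq:dist} remain valid with averages over
$[D]$. The numbers of times the elements $j$ are drawn are independent Poisson variables
with means $nx_j/D$. Hence the events $\{j\in S\}$ are independent, with probabilities
\[
w_j:=1-e^{-nx_j/D}=1-(1-w)^{x_j}.
\]
Define
\[
\mu:=\frac{\q(S)-|S|/D}{w}=\frac1D\sum_{j\in S}\frac{x_j-1}{w}.
\]
Except with probability $1/c$, Line~\ref{line:ae} accepts when $\mu\le.993\theta$ and
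rejects when $\mu\ge.997\theta$. It remains to show that the first event is likely in
Case~(1) and the second in Case~(2).

\paragraph{Case (1).}
For every $\p$, the upper bound in Lemma~\ref{lem:key} and $\avg_j(x_j-1)=0$ give
\begin{equation}\label{eq:mumean}
\E[\mu]=\avg_j\frac{w_j}{w}(x_j-1)\le\avg_j\,x_j(x_j-1)=\chi^2 .
\end{equation}
In Case~(1) we also have $w_j\le nx_j/D\le nB/D$. So, by independence
and~\eqref{eq:params},
\[
\Var[\mu]\le\frac{1}{(Dw)^2}\sum_jw_j(x_j-1)^2\le\frac{nB\chi^2}{(Dw)^2}
\le\frac{4B\chi^2}{n}.
\]
Since $\chi^2\le.99\theta$ and $n\theta\ge c$, Chebyshev's inequality yields
\[
\Pr[\mu>.993\theta]\le\frac{4B\theta}{n(.003\theta)^2}\le\frac{10^6B}{c}.
\]

\paragraph{Case (2).}
Define
\[
h_j:=\frac{2x_j(x_j-1)}{x_j+1}=(x_j-1)+\frac{(x_j-1)^2}{x_j+1},
\qquad
\nu:=\frac1D\sum_{j\in S}\frac{h_j}{w_j}.
\]
(If $w_j=0$, then $x_j=h_j=0$ and $j$ never belongs to $S$.) The lower bound in
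Lemma~\ref{lem:key} says that $h_j/w_j\le(x_j-1)/w$ whenever $w_j>0$. Therefore, for
every $\p$,
\begin{equation}\label{eq:numean}
\nu\le\mu\ \text{ always},\qquad\text{and}\qquad\E[\nu]=\avg_jh_j=\Delta .
\end{equation}
Also $w_j/(1-w_j)=e^{nx_j/D}-1\ge nx_j/D$. So, again for every $\p$,
\begin{equation}\label{eq:nuvar}
\Var[\nu]=\frac1{D^2}\sum_{j:\,x_j>0}h_j^2\,\frac{1-w_j}{w_j}
\le\frac1{nD}\sum_{j:\,x_j>0}\frac{h_j^2}{x_j}
=\frac4n\avg_j\frac{x_j(x_j-1)^2}{(x_j+1)^2}
\le\frac{4\Delta}{n}.
\end{equation}
In Case~(2) we have $\Delta\ge\theta$ by~\eqref{eq:chain}, and Chebyshev's inequality
yields
\[
\Pr[\mu<.997\theta]\le\Pr[\nu<.997\Delta]\le\frac{4\Delta}{n(.003\Delta)^2}
\le\frac{10^6}{c}.
\]

Altogether, the algorithm errs with probability at most $(10^6B+2)/c$ in Case~(1) and at
most $(10^6+2)/c$ in Case~(2). Both are below $.01$ when $c$ is large enough.
\end{proof}

\section{Algorithm without the \texorpdfstring{$\ell_\infty$}{l-infinity} Promise}
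\label{sec:extra}

The bound on $\|\p\|_\infty$ was used only to control $\Var[\mu]$. We can do without it
by applying Markov's inequality to $\mu-\nu$ and repeating the test.

\begin{theorem}\label{thm:extra}
Let $1/d\le\theta\le1$. With $O(d^{1/3}/\theta^{2/3})$ uses of the code for $\p$, a
computationally efficient quantum algorithm can distinguish
$\chi^2(\p\,\|\,\unif_d)\le.99\theta$ from $\hsq(\p,\unif_d)\ge\theta$, with success
probability at least $.99$.
\end{theorem}
\begin{proof}
Let $c$ be a sufficiently large constant power of $2$. Run Algorithm~\ref{alg:main}
independently $5000$ times, and accept if and only if some run accepts. If
$\hsq\ge\theta$, then by Case~(2) above we accept with probability at most
$5000(10^6+2)/c\le.01$.

Now suppose $\chi^2\le.99\theta$, so that $\Delta\le.99\theta$ by~\eqref{eq:chain}.
By~\eqref{eq:mumean} and~\eqref{eq:numean}, the random variable $\mu-\nu$ is nonnegative
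and has mean at most $.99\theta-\Delta$. Markov's inequality gives
\[
\Pr[\mu-\nu>.992\theta-\Delta]\le\frac{.99\theta-\Delta}{.992\theta-\Delta}
\le\frac{.99}{.992}<.998 .
\]
By~\eqref{eq:nuvar} and Chebyshev's inequality,
$\Pr[\nu>\Delta+.001\theta]\le4\cdot10^6/c$. Outside these two events,
$\mu\le.993\theta$. Hence each run accepts with probability at least
$.002-(4\cdot10^6+2)/c\ge.001$, and all the runs reject with probability at most
$.999^{5000}\le e^{-5}<.01$.
\end{proof}

\end{document}
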